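# The Nearest Incoherent Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive matrix completion learns a column space from a few noisy columns, and the noise can make this space much more coherent than the true one. We ask how far a given $r$-dimensional subspace of $\mathbb R^m$ must be rotated to bring its coherence down to $\mu$. The problem is not convex. We show that a semidefinite program nevertheless solves it exactly whenever $\mu\ge m/(m-r+1)$, and that this threshold is sharp. A nearest subspace can then be computed, to any accuracy, in polynomial time. For every $\mu\ge1$, we show that a second program determines the angle within a factor of two, and we give a sharp bound on the angle in terms of the initial coherence.

## 1 Introduction

The cost of completing a low-rank matrix is governed by its coherence. This holds for passive sampling (Candès and Recht, 2009), and also for adaptive sampling, where only the column space needs to be incoherent (Krishnamurthy and Singh, 2014).

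Under bounded noise, an adaptive algorithm holds the span $\widetilde{\mathbb U}^k$ of $k$ noisy columns in place of the clean span $\mathbb U^k$. Balcan and Zhang (2016) and Ramazanli (2022) control its coherence by

$$\mu(\widetilde{\mathbb U}^k)\le 2\mu(\mathbb U^k)+2\frac mk\,\theta(\widetilde{\mathbb U}^k,\mathbb U^k)^2 .$$

Ramazanli's algorithm is built around this inequality: it tracks a bound on the angle $\theta$ and adds a term of order $m\theta^2$ to its sample size. The inequality says how much coherence a rotation can create. We ask the converse. *Given a subspace, what is the smallest rotation that reduces its coherence to $\mu$, and can it be found?*

Approximate repairs are common in matrix completion. Keshavan et al. (2010) and Jain et al. (2013) clip a basis and orthonormalize it, and Hardt (2014) adds noise before orthonormalizing. Their guarantees lose factors in coherence or distance. The closest convex method is the low-leverage decomposition of McCoy and Tropp (2011), also studied by Xu et al. (2012). Its output has bounded leverage scores, but it neither prescribes the dimension nor minimizes the angle.

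Relaxing a projection to a matrix $0\preceq Y\preceq I$ is standard. With $m$ side constraints, however, general rank reduction leaves up to order $\sqrt m$ fractional eigenvalues (Pataki, 1998; Tantipongpipat et al., 2019). We show that for our problem the relaxation loses nothing in dimension, coherence or angle, once $\mu\ge m/(m-r+1)$. For $r\ll m$ this threshold is about $1+(r-1)/m$.

The endpoint $\mu=1$ is related to the Paulsen problem (Cahill and Casazza, 2013; Kwok et al., 2018), which concerns the worst-case squared Frobenius distance from an $\varepsilon$-nearly equal-norm Parseval frame to an exact one. Hamilton and Moitra (2018) proved the bound $20\varepsilon r^2$, and a recent preprint (arXiv:2612.11269) proves $3\varepsilon r$ for complex frames. Chen and Li (2024) give related square-root estimates with constants that depend on the matrix. Our subject is the optimal distance for each input, and in particular its largest principal angle.

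## 2 Preliminaries

All matrices are real, and $1\le r<m$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle A,B\rangle=\operatorname{tr}A^\top B$, and $\lambda_j$ for the $j$-th largest eigenvalue. The rows of $A$ indexed by $S$ form $A_{S:}$. An $m\times r$ matrix is in *general position* if every $r$ of its rows are linearly independent.

The orthogonal projection onto $\mathbb U$ is $\mathcal P_{\mathbb U}$. For subspaces of equal dimension, $\theta(\mathbb U,\mathbb W)$ is their largest principal angle, which is a metric. If $V$ and $X$ are orthonormal bases of $\mathbb U$ and $\mathbb W$, then

$$\cos\theta(\mathbb U,\mathbb W)=\sigma_{\min}(V^\top X),\qquad \sin^2\theta(\mathbb U,\mathbb W)=\lambda_1\big(V^\top(I-\mathcal P_{\mathbb W})V\big).$$

*Definition:* The *leverage scores* of an $r$-dimensional $\mathbb U\subset\mathbb R^m$ are the diagonal entries of $\mathcal P_{\mathbb U}$. Its *coherence* $\mu(\mathbb U)$ is $m/r$ times the largest score. For $1\le\mu\le m/r$, let $\mathcal I_\mu$ be the set of $r$-dimensional subspaces of coherence at most $\mu$, and put

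$$\theta_\mu(\mathbb U)=\min_{\mathbb W\in\mathcal I_\mu}\theta(\mathbb U,\mathbb W).$$

The set $\mathcal I_\mu$ is compact, and it is nonempty by the Schur–Horn theorem. We relax it to

$$\mathcal Y=\{Y=Y^\top:\ 0\preceq Y\preceq I,\ \ Y_{ii}\le\ell\text{ for all }i\},\qquad \ell=\frac{\mu r}{m}.$$

*Definition:* A *loss* is a real function $f$ on symmetric $r\times r$ matrices that is convex, nondecreasing in the order $\preceq$, and 1-Lipschitz in the spectral norm. For $A\in\mathbb R^{m\times r}$, put $R_A(Y)=A^\top(I-Y)A$.

If $A$ is an orthonormal basis of $\mathbb U$, then $f=\lambda_1$ gives $f(R_A(\mathcal P_{\mathbb W}))=\sin^2\theta(\mathbb U,\mathbb W)$, and $f=\operatorname{tr}/r$ gives the mean squared sine of the principal angles. If $A$ holds observed columns, then $f(R)=\max_jR_{jj}$ gives their largest squared distance from $\mathbb W$.

## 3 Main Results

The algorithm perturbs its input into general position, adds a small trace term to the loss, and solves the relaxation. These two changes force the relevant part of the solution to be a projection.

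> **NIS: Nearest incoherent subspace.**
>
> **Input:** $A\in\mathbb R^{m\times r}$ with $\|A\|\le1$, a loss $f$, a level $\mu$, and $\delta\in(0,1)$.
>
> 1. Choose $C$ and $\kappa\in(0,1]$ such that $\|C-A\|\le\delta/12$ and $\sigma_{\min}(C_{S:})\ge\kappa$ whenever $|S|=r$ (Lemma 8).
> 2. Set $\gamma=\delta/(16r)$ and $\xi=\gamma\kappa^2\delta/2$.
> 3. Find $Y\in\mathcal Y$ minimizing $g(Y)=f(R_C(Y))+\gamma\operatorname{tr}R_C(Y)$ within additive error $\xi$.
>
> **Output:** the column span of $YC$.

**Theorem 1.** *Let $\mu\ge m/(m-r+1)$, let $A\in\mathbb R^{m\times r}$ have $\|A\|\le1$, and let $f$ be a loss. Then*

$$\min_{\mathbb W\in\mathcal I_\mu}f\big(R_A(\mathcal P_{\mathbb W})\big)=\min_{Y\in\mathcal Y}f\big(R_A(Y)\big).\tag{1}$$

*In particular, for every $r$-dimensional $\mathbb U$ with orthonormal basis $V$,*

$$\cos^2\theta_\mu(\mathbb U)=\max\{t:\ V^\top YV\succeq tI,\ Y\in\mathcal Y\}.\tag{2}$$

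*NIS returns an $r$-dimensional subspace of coherence at most $(1+\delta)\mu$ whose loss exceeds (1) by at most $\delta$. For rational input and a loss computable to any precision in polynomial time, its running time is polynomial in the input size and $\log(1/\delta)$.*

*The threshold is sharp: if $1\le\mu<m/(m-r+1)$ and $\mu<m/r$, then (2) fails for some $\mathbb U$.*

The excluded value $\mu=m/r$ imposes no constraint. With the column loss, (1) gives the least noise level at which $r$ given columns fit a subspace in $\mathcal I_\mu$.

The proof has two parts. We first show that near-optimal points have trace almost $r$ or more. We then pass to a near-optimal point of rank at most $r$. Its eigenvalues are at most one, so it is almost a projection.

**Lemma 2.** *Suppose $(m-r+1)\ell\ge r$. Let $B$ be a symmetric matrix all of whose $r\times r$ principal submatrices are $\succeq\alpha I$, where $\alpha>0$. Then every $Y\in\mathcal Y$ satisfies*

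$$\max_{Y^*\in\mathcal Y}\langle B,Y^*\rangle-\langle B,Y\rangle\ \ge\ \alpha\,(r-\operatorname{tr}Y).$$

*Proof.* We may assume $\operatorname{tr}Y\le r$. The point $\ell I/2$ is strictly feasible, so semidefinite duality gives $D=\operatorname{diag}(d_i)\succeq0$ and $N\succeq0$ such that $D+N\succeq B$ and the maximum equals $\ell\operatorname{tr}D+\operatorname{tr}N$. The left side is therefore at least

$$\sum_i d_i(\ell-Y_{ii})+\langle N,I-Y\rangle .$$

Order the coordinates so that $d_1\le\dots\le d_m$. The first term is at least

$$d_r\sum_{i\ge r}(\ell-Y_{ii})\ge d_r\big((m-r+1)\ell-\operatorname{tr}Y\big)\ge d_r(r-\operatorname{tr}Y).$$

Let $\Pi$ project onto $r$ leading eigenvectors of $N$. Since $N\succeq\lambda_r(N)\Pi$, the second term is at least

$$\lambda_r(N)\langle\Pi,I-Y\rangle\ge\lambda_r(N)(r-\operatorname{tr}Y).$$

Finally, $N\succeq B-D$ shows that the leading $r\times r$ block of $N$ is $\succeq(\alpha-d_r)I$. By interlacing, $d_r+\lambda_r(N)\ge\alpha$. ∎

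*Proof of Theorem 1.* Let $Y$ be the point found in step 3, and let $Y^*$ minimize $g$ over $\mathcal Y$ exactly. By the optimality condition for convex programs, $f+\gamma\operatorname{tr}$ has a subgradient $G$ at $R_C(Y^*)$ such that $Y^*$ minimizes $\langle G,R_C(\cdot)\rangle$ over $\mathcal Y$. Equivalently, $Y^*$ maximizes $\langle B,\cdot\rangle$ for $B=CGC^\top$. The subgradient inequality gives

$$\langle B,Y^*-Y\rangle\le g(Y)-g(Y^*)\le\xi.\tag{3}$$

Subgradients of a nondecreasing function are positive semidefinite, so $G\succeq\gamma I$. Every $r\times r$ principal submatrix of $B$ is thus $\succeq\gamma\kappa^2I$.

Now take the Nyström approximation $Y'=Y^{1/2}\Pi Y^{1/2}$, where $\Pi$ projects onto the column span of $Y^{1/2}C$. It satisfies $0\preceq Y'\preceq Y$ and $Y'C=YC$, and its range is the output subspace $\mathbb W$. Hence $Y'\in\mathcal Y$, its rank is at most $r$, and $\langle B,Y'\rangle=\langle B,Y\rangle$. Lemma 2 and (3) give

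$$\operatorname{tr}Y'\ge r-\frac{\xi}{\gamma\kappa^2}=r-\frac\delta2 .$$

It follows that $Y'$ has exactly $r$ nonzero eigenvalues, all in $[1-\delta/2,1]$. So $\dim\mathbb W=r$ and

$$(1-\delta/2)\,\mathcal P_{\mathbb W}\preceq Y'\preceq\mathcal P_{\mathbb W}.$$

The left inequality bounds the leverage scores of $\mathbb W$ by $\ell/(1-\delta/2)\le(1+\delta)\ell$. The right one gives $R_C(\mathcal P_{\mathbb W})\preceq R_C(Y')=R_C(Y)$.

For every $0\preceq Z\preceq I$ we have

$$\|R_C(Z)-R_A(Z)\|\le3\|C-A\|\le\delta/4,\qquad 0\le\gamma\operatorname{tr}R_C(Z)\le\delta/4.$$

Also $\xi\le\delta/4$. If $Y_0$ attains the right side of (1), then

$$f(R_A(\mathcal P_{\mathbb W}))\le g(Y)+\frac\delta4\le g(Y_0)+\frac\delta2\le f(R_A(Y_0))+\delta .$$

Let $\delta\to0$ and take a convergent subsequence of outputs. The limit lies in $\mathcal I_\mu$, which proves "$\le$" in (1). The reverse inequality holds because $\mathcal P_{\mathbb W}\in\mathcal Y$ for all $\mathbb W\in\mathcal I_\mu$.

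For rational input, Lemma 8 gives $C$ and $\kappa$ of polynomial bit length. The set $\mathcal Y$ contains the Frobenius ball of radius $\ell/2$ about $\ell I/2$, and lies in the ball of radius $m$ about zero. Lemma 10 therefore carries out step 3 in polynomial time.

For sharpness, the hypotheses force $r\ge2$. Put $n=\max\{r,m-r+1\}$, so that $1\le m-n<r$ and $n\ell<r$. Take $\mathbb U$ from Lemma 7. The point $(n\ell/r)\mathcal P_{\mathbb U}$ lies in $\mathcal Y$, so the right side of (2) is at least $n\ell/r$. But Lemma 7 gives

$$\sin^2\theta_\mu(\mathbb U)\ge\frac{r-n\ell}{m-n}>1-\frac{n\ell}{r}.\qquad∎$$

The next two theorems hold on both sides of the threshold. They rest on Lemma 6, which realizes prescribed leverage scores by a small rotation. The first is the worst-case converse to the inequality in the introduction.

**Theorem 3.** *Let $1\le\mu<\nu\le m/r$. Every $\mathbb U\in\mathcal I_\nu$ satisfies*

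$$\sin^2\theta_\mu(\mathbb U)\le\Big(1-\frac\mu\nu\Big)\max\Big\{1,\ \frac{r}{m-m/\nu}\Big\}.$$

*Whenever $m/\nu$ is an integer, equality holds for some $\mathbb U\in\mathcal I_\nu$.*

Thus, for $\nu\ge m/(m-r)$, a rotation by $\theta$ can always reduce coherence $\nu$ to $\max\{1,\nu\cos^2\theta\}$, and in general no further.

*Proof.* Put $n=m/\nu$, not necessarily an integer. The claimed bound is

$$\eta=\frac{r-n\ell}{\min\{r,m-n\}}\in(0,1).$$

The leverage scores $p_i$ of $\mathbb U$ lie in $[0,r/n]$. By Lemma 6, it suffices to find numbers $q_i$ with sum $r$ such that

$$(1-\eta)p_i\le q_i\le h(p_i),\qquad h(p)=\min\{\ell,(1-\eta)p+\eta\}.$$

These intervals are nonempty because $1-\eta\le n\ell/r$. Their left endpoints sum to less than $r$. The function $h$ is concave, with $h(0)=\min\{\ell,\eta\}$ and $h(r/n)=\ell$. Bounding it below by its chord gives

$$\sum_ih(p_i)\ge n\ell+(m-n)\min\{\ell,\eta\}\ge r,$$

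where we used $m\ell\ge r$ and $(m-n)\eta\ge r-n\ell$. So the $q_i$ exist. Lemma 7 supplies the case of equality. ∎

**Theorem 4.** *Let $1\le\mu\le m/r$, let $\dim\mathbb U=r$, and put $P=\mathcal P_{\mathbb U}$. Write the value of the semidefinite program*

$$\min\big\{\eta:\ Y\in\mathcal Y,\ \operatorname{tr}Y=r,\ P(I-Y)P\preceq\eta I,\ (I-P)Y(I-P)\preceq\eta I\big\}$$

*as $\sin^2\psi$, with $0\le\psi\le\pi/2$. Then $\psi\le\theta_\mu(\mathbb U)\le2\psi$.*

*Proof.* For $\mathbb W\in\mathcal I_\mu$, the pair $Y=\mathcal P_{\mathbb W}$, $\eta=\sin^2\theta(\mathbb U,\mathbb W)$ is feasible. This proves the lower bound.

For the upper bound we may assume $\psi<\pi/4$. Take an optimal pair $(Y,\eta)$. The Courant–Fischer theorem gives

$$\lambda_r(Y)\ge1-\eta>\eta\ge\lambda_{r+1}(Y).$$

If $\mathbb U'$ is the leading $r$-dimensional eigenspace of $Y$, then

$$(1-\eta)\mathcal P_{\mathbb U'}\preceq Y\preceq(1-\eta)\mathcal P_{\mathbb U'}+\eta I.$$

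Lemma 6, applied to $\mathbb U'$ with $q_i=Y_{ii}$, gives $\mathbb W\in\mathcal I_\mu$ with $\theta(\mathbb U',\mathbb W)\le\psi$.

It remains to show that $\phi=\theta(\mathbb U,\mathbb U')$ is at most $\psi$. If $\phi>0$, the principal vectors for this angle give unit vectors $v\in\mathbb U'$ and $v'\perp\mathbb U'$ such that

$$u=v\cos\phi+v'\sin\phi\in\mathbb U,\qquad u'=-v\sin\phi+v'\cos\phi\in\mathbb U^\perp .$$

Since $v^\top Yv'=0$,

$$\cos2\psi=1-2\eta\le u^\top Yu-u'^\top Yu'=(v^\top Yv-v'^\top Yv')\cos2\phi .$$

The factor in parentheses lies in $(0,1]$, and $\cos2\psi>0$. Hence $\cos2\phi\ge\cos2\psi$. ∎

Below the threshold, Theorem 4 approximates the angle efficiently, but the subspace comes from a fixed-point argument and we claim no efficient construction. We do not know whether the exact angle is hard to compute in that range.

We now return to bounded noise. Let $\mathbf M=\mathbf L+\zeta$, where $\mathbf L$ has unit columns, rank $r\le m/2$ and column coherence $\mu_0$, and every column of $\zeta$ has norm at most $\epsilon$. Suppose that $k\le r$ columns have been read, and that their clean span $\mathbb U^k$ and noisy span $\widetilde{\mathbb U}^k$ both have dimension $k$. Put

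$$\theta=\theta(\mathbb U^k,\widetilde{\mathbb U}^k),\qquad \ell_0=\max\Big\{\frac{\mu_0r}{m},\frac{k}{m-k+1}\Big\}\le\frac{2\mu_0r}{m}.$$

Let $\mathbb W$ be nearest to $\widetilde{\mathbb U}^k$ among $k$-dimensional subspaces with leverage scores at most $\ell_0$. Theorem 1 applies in dimension $k$, and needs no knowledge of $\theta$ or $\epsilon$. The usual analysis of sampled least squares (Drineas et al., 2011) then gives a completion step with no $m\theta^2$ term.

**Corollary 5.** *Fix a column $t$. Sample $d\ge8m\ell_0(10+\log k)$ of its entries independently and uniformly, and let $\widehat{\mathbf M}_{:t}\in\mathbb W$ be their least-squares fit. With probability at least $9/10$,*

$$\|\widehat{\mathbf M}_{:t}-\mathbf L_{:t}\|\le\sqrt2\operatorname{dist}(\mathbf L_{:t},\mathbb U^k)+3(\theta+\epsilon).$$

*Proof.* The space $\mathbb U^k$ lies in the column space of $\mathbf L$, so its leverage scores are at most $\ell_0$. Therefore $\theta(\mathbb W,\widetilde{\mathbb U}^k)\le\theta$ and $\theta(\mathbb W,\mathbb U^k)\le2\theta$. The residual $y=(I-\mathcal P_{\mathbb W})\mathbf M_{:t}$ thus has norm at most $\operatorname{dist}(\mathbf L_{:t},\mathbb U^k)+2\theta+\epsilon$.

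Let $X$ be an orthonormal basis of $\mathbb W$ with rows $x_i^\top$. Summing over the sample, put $\Sigma=\frac md\sum x_ix_i^\top$ and $b=\frac md\sum x_iy_i$. By Lemma 11, $\Sigma\succeq I/2$ except with probability at most $e^{-10}$. The terms of $b$ are independent with mean zero, so

$$\mathbb E\|b\|^2\le m\ell_0\|y\|^2/d\le\|y\|^2/80.$$

By Markov's inequality, $\|b\|\le\|y\|/2$ except with probability at most $1/20$. On both events, the orthogonal sum $\widehat{\mathbf M}_{:t}-\mathbf M_{:t}=X\Sigma^{-1}b-y$ has norm at most $\sqrt2\|y\|$. Adding $\epsilon$ proves the claim. ∎

It remains to prove the supporting lemmas. The first uses the row scalings of Barthe (1998) and Forster (2002), which Hamilton and Moitra (2018) applied to the Paulsen problem. Here the scaled subspace only sets the direction of a rotation whose angle is bounded in advance.

**Lemma 6.** *Let $\mathbb U$ have dimension $r$ and leverage scores $p_i$, and let $0\le\eta\le1$. Suppose that $\sum_iq_i=r$ and*

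$$(1-\eta)p_i\le q_i\le(1-\eta)p_i+\eta\quad\text{for all }i.$$

*Then some $r$-dimensional $\mathbb W$ has leverage scores $q_i$ and $\sin^2\theta(\mathbb U,\mathbb W)\le\eta$.*

*Proof.* Write $q=(1-\eta)p+\eta z$, where $z\in[0,1]^m$ has sum $r$, and let $V$ be an orthonormal basis of $\mathbb U$. By compactness, the set of triples $(V,\eta,z)$ for which the conclusion holds is closed. We may therefore assume that $0<\eta<1$, that $0<z_i<1$ for all $i$, and that $V$ is in general position. For the last assumption, perturb $V$ by Lemma 8 and orthonormalize. Put $c=\sqrt{1-\eta}$.

*A family of nearby subspaces.* For $x\in\mathbb R^m$, let $D=\operatorname{diag}(e^{x_i})$, and let $Z$ project onto the column span of $DV$. Since $V^\top DV\succ0$, the matrix $ZV$ has full column rank. Its polar decomposition $ZV=OH$ is thus continuous in $x$, with

$$H=(V^\top ZV)^{1/2},\qquad O^\top O=I,\qquad OO^\top=Z,\qquad V^\top O=H .$$

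Define

$$K=(c^2H^2+\eta I)^{1/2},\qquad X=c(I-Z)V+OK.$$

Then $X^\top X=c^2(I-H^2)+K^2=I$. As $K$ commutes with $H$ and $K\succeq cH$,

$$V^\top X=c(I-H^2)+HK\succeq cI.$$

So the span of $X$ satisfies the angle bound for every $x$. We need a zero of the continuous map $F$ given by $F_i(x)=(XX^\top)_{ii}-q_i$. Note that $\sum_iF_i=0$ and $|F_i|\le1$.

*The signs of $F$.* Put $T=XX^\top-(c^2VV^\top+\eta Z)$. This is a difference of positive semidefinite contractions, so $\|T\|\le1$. Moreover,

$$(I-Z)T(I-Z)=0,\qquad ZTZ=O(K^2-c^2H^2-\eta I)O^\top=0.$$

Consequently

$$F_i=\eta(Z_{ii}-z_i)+T_{ii},\qquad |T_{ii}|=2|e_i^\top ZT(I-Z)e_i|\le2\sqrt{Z_{ii}(1-Z_{ii})}.$$

There is therefore a $\beta>0$, independent of $x$ and $i$, such that $F_i\le-\beta$ when $Z_{ii}\le\beta$, and $F_i\ge\beta$ when $Z_{ii}\ge1-\beta$.

*Large scalings.* Let $S$ index $r$ largest coordinates of $x$, and put $t=\min_{j\in S}x_j$. The matrix $J=DV(V_{S:})^{-1}D_{SS}^{-1}$ has the same range as $Z$. Index its columns by $S$. Its rows in $S$ form the identity, and

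$$|J_{ij}|\le\Lambda e^{x_i-x_j}\qquad(i\notin S,\ j\in S),$$

where $\Lambda$ depends only on $V$. Choose $L>0$ with $m\Lambda^2e^{-2L}\le\beta$.

If $x_i\le t-L$, then $J^\top J\succeq I$ gives $Z_{ii}\le\|J_{i:}\|^2\le\beta$. If $x_j\ge t+L$, then $j\in S$ and $1-Z_{jj}\le\|e_j-J_{:j}\|^2\le\beta$. Hence $F_i(x)(x_i-t)\ge\beta|x_i-t|$ whenever $|x_i-t|\ge L$. For the other indices this product is at least $-L$.

Restrict $F$ to the hyperplane $\sum_ix_i=0$, which it maps into itself. There $\max_i|x_i-t|\ge\|x\|/\sqrt m$. For all sufficiently large $\|x\|$,

$$\langle F(x),x\rangle=\sum_iF_i(x)(x_i-t)\ge\frac{\beta\|x\|}{\sqrt m}-mL>0 .$$

Lemma 9 now gives a zero of $F$. ∎

For comparison with the Paulsen bounds, suppose $2r\le m$ and $|p_i-r/m|\le\varepsilon r/m$ for all $i$. Lemma 6 applies with $q_i=r/m$ and $\eta=\varepsilon/(1+\varepsilon)$, so $\sin^2\theta_1(\mathbb U)\le\varepsilon/(1+\varepsilon)$.

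**Lemma 7.** *For each integer $n$ with $r\le n<m$, there is an $r$-dimensional $\mathbb U$ whose first $n$ leverage scores equal $r/n$ and whose other scores vanish. It satisfies*

$$\sin^2\theta_\mu(\mathbb U)\ge\frac{r-n\ell}{\min\{r,m-n\}}.$$

*Proof.* Existence is trivial for $n=r$. Otherwise it follows from Lemma 6 in $\mathbb R^n$ with $\eta=1$. Let $E$ project onto the last $m-n$ coordinates, and let $\mathbb W\in\mathcal I_\mu$. The matrix $\mathcal P_{\mathbb W}E\mathcal P_{\mathbb W}$ has trace at least $r-n\ell$ and rank at most $\min\{r,m-n\}$. Since $E\preceq I-\mathcal P_{\mathbb U}$, its norm is at most $\sin^2\theta(\mathbb U,\mathbb W)$. ∎

**Lemma 8.** *Let $A\in\mathbb R^{m\times r}$ have $\|A\|\le1$, and let $E_{ij}=i^{j-1}$. Then $A+\tau E$ is in general position for all but finitely many $\tau$. If $A$ is rational with common denominator $N$, and $T>\max\{N^rm^{r^2},12m^r/\delta\}$ is an integer, then $C=A+E/T$ and $\kappa=(2NT)^{-r}$ satisfy step 1 of NIS.*

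*Proof.* For $|S|=r$, the polynomial $\det(A_{S:}+\tau E_{S:})$ has leading coefficient $\det E_{S:}$. This is a nonzero Vandermonde determinant of absolute value at most $m^{r^2}$, which proves the first claim.

In the rational case, multiplying by $N^r$ gives an integer polynomial whose leading coefficient has absolute value less than $T$. By the rational root theorem, $1/T$ is not a root. Also $\|E\|\le m^r$, so $\|C-A\|\le\delta/12$. Finally, $NTC_{S:}$ is a nonsingular integer matrix of norm at most $2NT$. Its least singular value is therefore at least $(2NT)^{1-r}$, which gives the bound $\kappa$. ∎

The following standard results were used above.

**Lemma 9 (Brouwer; see Evans, 2010, §9.1).** *If a continuous map $F$ from a Euclidean space to itself satisfies $\langle F(x),x\rangle\ge0$ on a sphere centered at the origin, then it has a zero.*

**Lemma 10 (Grötschel et al., 1988, §4.3).** *Let a convex body be given by a polynomial-time membership test, a ball it contains and a ball containing it. Let $g$ be convex, with a known Lipschitz constant, and computable to any precision in polynomial time. Then a rational point of the body minimizing $g$ within $\xi$ can be found in time polynomial in the size of these data and $\log(1/\xi)$.*

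**Lemma 11 (Tropp, 2012).** *Let $\Sigma$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $L$, with $\mathbb E\Sigma=I$. Then $\Pr(\lambda_k(\Sigma)\le1/2)\le ke^{-1/(8L)}$.*
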